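# Exact Asymptotic Maximin Power of Association Tests in Normal Groupwise Envelope Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Groupwise envelope models were proposed to improve both estimation and testing, but their theory concerns estimation. We determine how much a test of no association can gain. We assume normal errors, fixed numbers of groups and predictors, a fixed envelope dimension, and $r\to\infty$ responses with $r=o(n)$. The material covariance matrices differ across groups by relative order $(r/n)^{1/2}$ and need not commute. Power is measured in the worst case over the envelope and the average covariance matrix. The answer depends on a spectral radius $\rho$ computed from the covariance differences. For $\rho<1$ we find the exact limiting power at noncentrality of order $\sqrt r$, where the model multiplies the effective noncentrality by at most $(1-\rho)^{-1/2}$. For bounded noncentrality we find the exact limit for every $\rho$, in terms of a matrix $M$ that is nonzero precisely when $\rho>1$. Tests with finite-sample level guarantees attain both bounds. When $M$ is nonsingular, a test that does not know the covariance differences is asymptotically maximin against the ellipsoids defined by $M$. An example shows that the usual envelope information matrix does not determine the attainable power.

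**KEY WORDS:** Envelope model; Heteroscedasticity; Maximin test; Phase transition; Random matrix.

## 1. Introduction

Park, Su and Zhu (2017) relate the volumes of 93 brain regions to genetic markers in 745 subjects of the Alzheimer's Disease Neuroimaging Initiative (ADNI), treating men and women as separate groups. For $L$ groups of sizes $n_l$, their groupwise envelope model is

$$Y_{lj}=\mu_l+\Gamma\eta_lX_{lj}+\varepsilon_{lj},\qquad \operatorname{var}(\varepsilon_{lj})=\Sigma_l=\Gamma\Omega_l\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T.\tag{1}$$

Here $Y_{lj}\in\mathbb R^r$, $X_{lj}\in\mathbb R^p$, the matrix $(\Gamma,\Gamma_0)$ is orthogonal, and $\Gamma$ has $u$ columns. The model extends those of Cook, Li and Chiaromonte (2010) and Su and Cook (2013). Osumi, Okazaki and Kawano (2026) give a version for predictors.

Park et al. expect large gains for tests. Their results give the asymptotic variance of the estimator of $\beta_l=\Gamma\eta_l$ at a fixed parameter with fixed $r$. They do not settle the question for the hypothesis of no association, under which the coefficients say nothing about $\Gamma$. Model (1) has another source of information, however. The group covariance matrices differ only inside $\operatorname{span}(\Gamma)$, so they can locate it even under the null hypothesis. Much is at stake: with $\Gamma$ known, a bounded noncentrality is detectable, whereas Hotelling's test needs noncentrality of order $\sqrt r$ (Bai and Saranadasa, 1996).

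Our aim is to find how much of this gap any test can close. We work with normal errors, fixed $L,u,p$, and $1\ll r\ll n$, and make three contributions. First, below a threshold of heterogeneity, we give the exact limiting maximin power and show that the gain is a bounded factor. Second, we give the exact limit against bounded signals below, at and above the threshold. Third, we construct a projection of the responses that retains as much signal as possible without knowing the covariance differences. The results allow any fixed $u$ and noncommuting $\Omega_l$.

The closest work is on spiked random matrices. For $u=1$, the threshold is of the type found by Baik, Ben Arous and Péché (2005), and $M$ is the squared eigenvector overlap of Benaych-Georges and Nadakuditi (2011). Our two signal scales then correspond to external-field scales for the spherical spin glass (Baik et al., 2021). Onatski, Moreira and Hallin (2013) obtain a power envelope for detecting a spike.

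For several matrices, equation (4) below is the Gaussian case of the fixed-point equation for matrix tensor products (Reeves, 2020; Chen, Mourrat and Xia, 2022). Yang, Sen and Lu (2026) and Du, Hu and Lepsveridze (2026) use operators related to our (6) to reach recovery thresholds in multi-view models. Agterberg (2026) gives optimal rates for common subspaces. These papers concern detecting or estimating the spikes. In our problem the spikes are a nuisance present under both hypotheses, and the test concerns the mean.

Section 2 formulates the problem and defines the tests, and Section 3 states the results. Section 4 gives two examples, Section 5 evaluates the threshold for the ADNI design, and Section 6 concludes. Proofs are in the Appendix.

## 2. Methods

### 2.1 Notation and Assumptions

We write $\langle x,y\rangle=\operatorname{tr}(x^Ty)$, with norm $\|\cdot\|_F$. The operator norm is $\|\cdot\|$ and the semidefinite order is $\preceq$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$.

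The following assumptions hold throughout.

- The errors in (1) are independent and normal.
- The $n_l\times p$ design matrices $\mathbb X_l$ are nonrandom, centered and of rank $p$.
- With $n=\sum_ln_l$, the quantities $L$, $u$, $p$ and $f_l=n_l/n>0$ are fixed, while $r\to\infty$ and $r/n\to0$.

### 2.2 Formulation of the Testing Problem

We test $\beta_1=\dots=\beta_L=0$. Put $\bar\Omega=\sum_lf_l\Omega_l$ and $k=Lp$. Define the heterogeneity $C=(C_1,\dots,C_L)$ and the $u\times k$ signal $\Xi$ by

$$C_l=\sqrt{n_l/r}\,\big(\bar\Omega^{-1/2}\Omega_l\bar\Omega^{-1/2}-I\big),\qquad \Xi=\bar\Omega^{-1/2}\big(\eta_1(\mathbb X_1^T\mathbb X_1)^{1/2},\dots,\eta_L(\mathbb X_L^T\mathbb X_L)^{1/2}\big).\tag{2}$$

The noncentrality is $\|\Xi\|_F^2$. Call a tuple $D$ of symmetric matrices *admissible* if $\sum_l\sqrt{f_l}D_l=0$. The tuple $C$ is admissible, and we hold it fixed as $n$ grows.

Let $\Theta_n(C,\Xi)$ contain all distributions (1) that satisfy (2). Thus $\mu_l$, $\Gamma$, $\bar\Omega\succ0$ and $\Omega_0\succ0$ are unrestricted. The maximin power against a set $\mathcal H$ of signals is

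$$\pi_n(C,\mathcal H)=\sup_\phi\ \inf_{\Xi\in\mathcal H}\ \inf_{\theta\in\Theta_n(C,\Xi)}E_\theta\phi,$$

where $\phi$ ranges over all tests of level $\alpha$ on $\Theta_n(C,0)$.

Let $\mathcal G$ be the group of orthogonal matrices that commute with every $C_l$. A change of envelope basis shows that $\Theta_n(C,O\Xi)=\Theta_n(C,\Xi)$ for $O\in\mathcal G$. Hence nothing is lost by assuming $\mathcal G\mathcal H=\mathcal H$.

Define a self-adjoint map on $u\times u$ matrices, and its spectral radius, by

$$\Psi(X)=\sum_lC_lXC_l,\qquad \rho=\Big\|\sum_lC_l\otimes C_l\Big\|.\tag{3}$$

Let $M$ be the largest positive semidefinite solution of

$$M=I-\{I+\Psi(M)\}^{-1}.\tag{4}$$

Lemma 1 shows that $M$ exists, that its range is invariant under every $C_l$, and that $M\ne0$ exactly when $\rho>1$. For $u=1$, we have $\rho=\sum_lC_l^2$ and $M=(1-1/\rho)_+$.

### 2.3 Testing Procedures

Let $Z=(Z_1,\dots,Z_L)$, where $Z_l=\hat\beta_{l,\mathrm{ols}}(\mathbb X_l^T\mathbb X_l)^{1/2}$. In a fixed orthonormal basis of the residual space, the residuals of group $l$ are $n_l-p-1$ independent $N(0,\Sigma_l)$ vectors, independent of $Z$. Split them into three blocks. The third has $Jp$ vectors, where $J=\lfloor\sqrt r\rfloor$. The second has $\lceil n_l/\sqrt r\rceil$ vectors. The first has the remaining $d_l$, so that $d_l/n_l\to1$.

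The third blocks form $J$ copies $Z^{(j)}$ of $Z-EZ$. Given a statistic $t$ that may depend on the first two blocks, we reject when

$$1+\#\{j:t(Z^{(j)})\ge t(Z)\}\le\alpha(J+1).\tag{5}$$

By exchangeability, this Monte Carlo test has level $\alpha$ in finite samples for arbitrary $\Sigma_l$, with or without envelope structure.

Let $S_l$ be the sum of outer products of the first block, and let $S=(S_1,\dots,S_L)$. Put

$$\hat\Sigma=\sum_lf_lS_l/d_l,\qquad \hat Z=\hat\Sigma^{-1/2}Z,\qquad W_l=\sqrt{n_l/r}\;\hat\Sigma^{-1/2}(S_l/d_l-\hat\Sigma)\hat\Sigma^{-1/2}.$$

For an admissible tuple $D$ of $v\times v$ matrices, define a self-adjoint operator on $r\times v$ matrices by

$$H(D)x=x\Big(I+\sum_lD_l^2\Big)-\sum_lW_lxD_l.\tag{6}$$

The *resolvent test* for a $u\times k$ direction $b$ uses

$$t(Z)=\langle\hat Zb^T,H(C)^{-1}(\hat Zb^T)\rangle.$$

The *projection test*, defined for $L\ge2$, does not use $C$. Fix a sequence of admissible tuples that is dense among those of each order $v=1,\dots,u$, and that starts with a nonzero tuple of order one.

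1. For each of the first $\lceil\log r\rceil$ tuples $D$, keep the eigenspaces of $H(D)$ strictly below its $(u^2+1)$th smallest eigenvalue. Let $U$ be an orthonormal basis for the span of all columns of the matrices in these eigenspaces.
2. Let $\hat\Sigma_l'$ be the average outer product of the second block, and compute
$$\hat A_l=\sqrt{n_l/r}\;U^T\hat\Sigma^{-1/2}\Big(\hat\Sigma_l'-\sum_jf_j\hat\Sigma_j'\Big)\hat\Sigma^{-1/2}U.$$
3. Multiply $U$ by the matrix of $u$ leading eigenvectors of $\sum_l\hat A_l^2$ to obtain $\hat U$. Use $t(Z)=\|\hat U^T\hat Z\|_F^2$.

The matrix $U$ has $O(\log r)$ columns. It has at least $u$ columns almost surely, because the operator for the first tuple has simple eigenvalues.

## 3. Theoretical Properties

The assumptions of Section 2.1 are in force.

**PROPOSITION 1:** *Suppose that $\rho<1$. Fix a nonzero $u\times k$ matrix $b$, and put $B=bb^T$. Then*

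$$\pi_n(C,\{r^{1/4}b\})\to\Phi(\kappa-z_\alpha),\qquad \kappa=\Big\{\tfrac12\operatorname{vec}(B)^T\Big(I-\sum_lC_l\otimes C_l\Big)^{-1}\operatorname{vec}(B)\Big\}^{1/2}.$$

*The resolvent test attains this limit.*

The Hotelling-type statistic $\|\hat Zb^T\|_F^2$ ignores the envelope structure. The calculation in the proof shows that its limiting power has the same form, with $\kappa_0=\|B\|_F/\sqrt2$. Both $\kappa$ and $\kappa_0$ scale linearly with the noncentrality, and

$$1\le\kappa/\kappa_0\le(1-\rho)^{-1/2}.$$

The upper bound is reached when $\Psi(B)=\rho B$, and in particular when $u=1$. If $L=1$, then $C=0$. The ordinary envelope model therefore gives no first-order gain in maximin power.

For the next result, let $\pi(M,\mathcal H)$ be the maximin power at level $\alpha$ for testing $\Xi=0$ against $\Xi\in\mathcal H$ from one observation

$$\mathsf Y=M^{1/2}\Xi+\mathsf E,\tag{7}$$

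where $\mathsf E$ is a $u\times k$ matrix of independent standard normal variables.

**PROPOSITION 2:** *For every admissible $C$ and every nonempty compact set $\mathcal H$ with $\mathcal G\mathcal H=\mathcal H$,*

$$\pi_n(C,\mathcal H)\to\pi(M,\mathcal H).$$

An oracle who knows $\Gamma$ and $\bar\Omega$ faces (7) in the limit, with $I$ in place of $M$. Thus $M$ is the part of the oracle's information that a test can retain. When $\rho\le1$, the maximin power against bounded signals tends to $\alpha$. When $\rho>1$, every fixed signal with $M\Xi\ne0$ is detected with nontrivial power.

**PROPOSITION 3:** *Let $L\ge2$. For every admissible $C$ and every fixed $\Xi$, the power of the projection test converges, uniformly over $\Theta_n(C,\Xi)$, to*

$$P\big\{\chi^2_{uk}\big(\operatorname{tr}(\Xi^TM\Xi)\big)>\chi^2_{uk,\alpha}\big\},$$

*where $\chi^2_{uk}(\cdot)$ is a noncentral chi-squared variable and $\chi^2_{uk,\alpha}$ is the central upper $\alpha$ quantile.*

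**COROLLARY 4:** *If $M\succ0$, the projection test is asymptotically maximin against $\{\Xi:\operatorname{tr}(\Xi^TM\Xi)=h\}$ for every $h>0$. The condition holds whenever $\rho>1$ and the $C_l$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^u$.*

## 4. Examples

In Proposition 2 of Park et al. (2017), the cost of estimating the envelope is governed by an information matrix $\mathbf T$. At $\bar\Omega=I$ and $\Omega_0=I$, with $\Xi$ bounded, their formula gives

$$(n/r)\mathbf T=\Psi(I)\otimes I_{r-u}+o(1).$$

**Example 1: equal information, different power.** Take $L=u\ge3$ and $s=\sqrt{u-1}$. Let $c_2,\dots,c_u\in\mathbb R^L$ be orthonormal and orthogonal to $(\sqrt{f_l})_l$. With $e_j$ the coordinate vectors of $\mathbb R^u$, consider

$$C_l=s^{-1/2}\sum_{j=2}^uc_{jl}(e_1e_j^T+e_je_1^T),\qquad C_l'=c_{2l}\operatorname{diag}(s,s^{-1},\dots,s^{-1})^{1/2}.$$

Both tuples have $\Psi(I)=\operatorname{diag}(s,s^{-1},\dots,s^{-1})$, so their information matrices agree to first order.

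For $C$, the map $\Psi$ fixes the positive definite matrix $\operatorname{diag}(s,1,\dots,1)$. Lemma 1 gives $\rho=1$ and $M=0$. For $C'$, equation (4) is diagonal and gives $M=(1-1/s)e_1e_1^T$.

Now let $\mathcal H=\{\pm e_1w^T\}$ for a fixed $w\in\mathbb R^k$. This set is invariant under both groups $\mathcal G$, because their elements commute with $\Psi(I)$. Proposition 2 gives

$$\pi_n(C,\mathcal H)\to\alpha,\qquad \pi_n(C',\mathcal H)\to P\big\{\chi_1^2\big((1-1/s)\|w\|^2\big)>\chi^2_{1,\alpha}\big\}.$$

For large $u$, the second model permits nearly oracle power. In the first, no test improves on random rejection in the worst case.

**Example 2: power without an outlying eigenvalue.** Take three equal groups, $u=2$, and

$$C_l=a\begin{pmatrix}\cos(2\pi l/3)&\sin(2\pi l/3)\\ \sin(2\pi l/3)&-\cos(2\pi l/3)\end{pmatrix},\qquad \tfrac13<a^2<\tfrac23.$$

Every unit contrast $c$ satisfies $\|\sum_lc_lC_l\|^2\le3a^2/2<1$. By Lemma 2 and Benaych-Georges and Nadakuditi (2011), the matrix $\sum_lc_lW_l$ has no outlying eigenvalue in the limit. Yet $\Psi(I)=3a^2I$, so $M=\{1-1/(3a^2)\}I\succ0$. The projection test has nontrivial power against every fixed nonzero signal.

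## 5. The ADNI Design

For two groups and $u=1$, the dimension selected by Park et al.,

$$\rho=\frac{n_1n_2}{nr}\Big(\frac{\Omega_1-\Omega_2}{\bar\Omega}\Big)^2.$$

With $n_1=441$, $n_2=304$ and $r=93$, the threshold is $|\Omega_1-\Omega_2|/\bar\Omega\approx0.72$. This corresponds to a ratio of material variances slightly above two. The figure is only a guide for tests of a few markers. Here $r/n\approx0.12$, and our theory does not cover their fit with more than 200 predictors.

## 6. Conclusion

In the regime studied, any first-order gain in maximin power comes from differences between the group covariance matrices. Below the threshold the gain is a bounded factor. Above it, the detectable noncentrality drops from order $\sqrt r$ to order one for signals with $M\Xi\ne0$, and equation (4) gives the exact loss relative to the oracle.

These are worst-case results over $\Omega_0$. An assumed gap between the material and immaterial spectra could permit more power. The resolvent test requires $C$ and $b$, and we do not claim that its power can be attained adaptively. Non-normal errors and $r$ proportional to $n$ are not treated.

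## Appendix

### A: Preliminary results

Limits of random quantities are in probability. Remainders $o_P(1)$ for matrices and operators are in operator norm. The letter $c$ denotes positive constants, and $A=I+\Psi(I)$.

**Reduction.** Call a parameter *canonical* if $\mu_l=0$, $\bar\Omega=I$ and $\Omega_0=I$. Then

$$EZ=\Gamma\Xi,\qquad \Sigma_l=I+\Gamma\Delta_l\Gamma^T,\qquad \Delta_l=\sqrt{r/n_l}\,C_l.$$

Our tests ignore the group means. A nonsingular linear transformation of the responses rotates all the whitened quantities of Section 2.3 by a common orthogonal matrix. The tests are unaffected, apart from choices of bases and ties, and the arguments below hold for every such choice. Applying $(\sum_lf_l\Sigma_l)^{-1/2}$, we may therefore compute power at canonical parameters, with $\Gamma$ uniform over $r\times u$ orthonormal frames. We use the same prior to bound the power of arbitrary tests.

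For those bounds, reduce by sufficiency to the group means, $Z$ and $S$, now taking $d_l=n_l-p-1$. Replacing $\Sigma_l$ by $I$ in the laws of the means and of $Z$ costs $O(\sqrt{r/n})$ in total variation, by Pinsker's inequality. It thus suffices to bound tests of level $\alpha+o(1)$ based on

$$S\quad\text{and}\quad Z=\Gamma\Xi+E,\tag{A.1}$$

where $E$ is standard normal and independent of $(\Gamma,S)$. The lemmas hold for any $d_l$ with $d_l/n_l\to1$.

**LEMMA 1:** *For $\epsilon\ge0$, the map $F_\epsilon(X)=I-\{(1+\epsilon)I+\Psi(X)\}^{-1}$ has a largest positive semidefinite fixed point $M_\epsilon\prec I$. It is positive definite for $\epsilon>0$ and decreases to $M=M_0$ as $\epsilon\downarrow0$. The projection $P$ onto the range of $M$ commutes with every $C_l$, and $M$ commutes with $\mathcal G$. Moreover, $M\ne0$ if and only if $\rho>1$. A positive definite eigenmatrix of $\Psi$ has eigenvalue $\rho$.*

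*Proof.* The map is increasing in $X$ and in $\epsilon$. Its iterates from $I$ therefore decrease to a fixed point, which dominates every $X\succeq0$ with $X\preceq F_\epsilon(X)$. This fixed point is increasing in $\epsilon$ and is at least $F_\epsilon(0)=\epsilon I/(1+\epsilon)$. Its limit as $\epsilon\downarrow0$ is a fixed point of $F_0$ that dominates $M$, and so equals $M$. All iterates commute with $\mathcal G$.

By (4), $\Psi(M)=M(I-M)^{-1}$. If $Mv=0$, then $\sum_l\|M^{1/2}C_lv\|^2=0$. Hence $\ker M$ is invariant under the symmetric matrices $C_l$, and $P$ commutes with them. If $M\ne0$, then $\langle M,\Psi(M)\rangle>\langle M,M\rangle$, so $\rho>1$.

The spectral radius of a positive map on matrices is an eigenvalue with a positive semidefinite eigenmatrix (Evans and Høegh-Krohn, 1978). Taking real parts gives a real nonzero $X\succeq0$ with $\Psi(X)=\rho X$. If $\rho>1$, then $tX\preceq F_0(tX)$ for small $t>0$, so $M\succeq tX$. Finally, a positive definite eigenmatrix is not orthogonal to $X$, and so has the same eigenvalue. ∎

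A GOE matrix is a symmetric $r\times r$ matrix with independent centered normal entries, of variance $1/r$ above the diagonal and $2/r$ on it. Put $V_l=(S_l-d_lI)/\sqrt{d_lr}$.

**LEMMA 2:** *There are independent GOE matrices $G_l$, independent of $\Gamma$, such that*

$$V_l=\Gamma C_l\Gamma^T+G_l+o_P(1).$$

*Also $\hat\Sigma=I+o_P(1)$, and $\sum_lD_l\otimes(W_l-V_l)=o_P(1)$ uniformly over bounded sets of admissible $D$.*

*Proof.* Bartlett's decomposition gives

$$\Sigma_l^{-1/2}S_l\Sigma_l^{-1/2}=(\sqrt{d_l}I+K)(\sqrt{d_l}I+K)^T,$$

where $K$ is lower triangular with independent entries. They are standard normal below the diagonal, and $K_{ii}\sim\chi_{d_l-i+1}-\sqrt{d_l}$. Therefore

$$\max_i|K_{ii}|=O_P(r/\sqrt n+\sqrt{\log r})=o_P(\sqrt r),\qquad \|K\|=O_P(\sqrt r).$$

Let $G_l$ have the off-diagonal entries of $(K+K^T)/\sqrt r$ and a fresh diagonal. The product above equals $d_lI+\sqrt{d_lr}\{G_l+o_P(1)\}$. Since $\Sigma_l=I+o(1)$, the first two claims follow. For the last, admissibility lets us replace $S_l/d_l-\hat\Sigma$ by $S_l/d_l-I$ in $\sum_lD_l\otimes W_l$. ∎

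In particular, the operator $H=H(C)$ equals

$$x\mapsto xA-\sum_lG_lxC_l-\Gamma\Psi(\Gamma^Tx)\tag{A.2}$$

up to $o_P(1)$.

**LEMMA 3:** *Let $N\succ0$ be a fixed $u\times u$ matrix for which $T(X)=N\Psi(X)N$ has spectral radius below one. Define*

$$H_Nx=x\{N^{-1}+\Psi(N)\}-\sum_lG_lxC_l,\qquad x_Q=H_N^{-1}(\Gamma QN^{-1}).$$

*(a) With probability tending to one, $H_N\succeq cI$. For each fixed $u\times u$ matrix $Q$,*

$$\Gamma^Tx_Q\to Q,\qquad x_Q^Tx_Q\to(\mathrm{Id}-T)^{-1}(Q^TQ).$$

*(b) If $\mathcal B$ is right multiplication by a fixed symmetric matrix $B$, then*

$$r^{-1}\operatorname{tr}\{(\mathcal BH_N^{-1})^2\}\to\langle B,(\mathrm{Id}-T)^{-1}(NBN)\rangle.$$

*(c) Suppose that $N^{-1}+\Psi(N)=A+\epsilon I$ and that $\mathcal L(Q)=QN^{-1}-\Psi(Q)$ is invertible. Then $\|(H+\epsilon)^{-1}\|\le c$ with probability tending to one, and*

$$(H+\epsilon)^{-1}\{\Gamma\mathcal L(Q)\}=x_Q+o_P(1).$$

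*The same holds for any operator within $o_P(1)$ of $H$.*

*Proof.* Let $a_l$ be the creation operators on the full Fock space over $\mathbb C^L$, with vacuum $\omega$. Thus $a_l^*a_j=\delta_{lj}$ and $a_l^*\omega=0$. We use two known facts about a fixed polynomial in the $G_l$ and the same polynomial in the $a_l+a_l^*$. The normalized trace of the first converges to the vacuum expectation of the second (Anderson, Guionnet and Zeitouni, 2010, Chapter 5). The operator norms also converge, and matrix coefficients are allowed (Schultz, 2005).

Put $\mathbf a=\sum_lC_l\otimes a_l$, so that $\mathbf a^*X\mathbf a=\Psi(X)$. As in Lehner (1999), the limit of $H_N$ factorizes:

$$h=N^{-1}+\Psi(N)-\mathbf a-\mathbf a^*=(1-N\mathbf a)^*N^{-1}(1-N\mathbf a).$$

Induction gives

$$\{(N\mathbf a)^jN\}^*X(N\mathbf a)^jN=T^j(NXN).$$

Hence $\|(N\mathbf a)^j\|$ decays geometrically, and $h$ is positive and invertible. Furthermore,

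$$h^{-1}(v\otimes\omega)=\sum_{j\ge0}(N\mathbf a)^jN(v\otimes\omega),$$

and the terms lie in orthogonal levels of the Fock space. The matrix-valued vacuum expectations of $h^{-1}$ and $h^{-1}Xh^{-1}$ are therefore $N$ and $(\mathrm{Id}-T)^{-1}(NXN)$.

Norm convergence, applied to a large multiple of the identity minus $H_N$, gives $H_N\succeq cI$. So $H_N^{-1}$ can be approximated in norm by fixed polynomials in $H_N$. Its $r\times r$ blocks $R_{ij}$ consequently satisfy

$$r^{-1}\operatorname{tr}R_{ij}\to N_{ij},\qquad r^{-1}\sum_{j,j'}X_{jj'}\operatorname{tr}(R_{ij}R_{j'i'})\to\{(\mathrm{Id}-T)^{-1}(NXN)\}_{ii'}.$$

This proves (b).

Since $\Gamma$ is uniform and independent of the $G_l$, we have $\Gamma^TR\Gamma=(r^{-1}\operatorname{tr}R)I+o_P(1)$ whenever $R$ is a block or a product of two blocks. Column $i$ of $x_Q$ is $\sum_jR_{ij}\Gamma QN^{-1}e_j$, and $R_{ij}^T=R_{ji}$. The two trace limits, with $X=N^{-1}Q^TQN^{-1}$, now give (a).

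For (c), (A.2) shows that $H+\epsilon$ equals $x\mapsto H_Nx-\Gamma\Psi(\Gamma^Tx)$ up to $o_P(1)$. By the Woodbury identity, its inverse is bounded provided that the map

$$Q\mapsto Q-\Gamma^TH_N^{-1}\{\Gamma\Psi(Q)\}$$

has a bounded inverse. By (a), this map converges to the invertible map $Q\mapsto\mathcal L(Q)N$. Finally, $(H+\epsilon)x_Q=\Gamma\mathcal L(Q)+o_P(1)$. ∎

The posterior density of $\Gamma$ given $S$ is proportional to

$$\exp\Big\{\frac r2\sum_l\operatorname{tr}(\tilde C_l\Gamma^TV_l\Gamma)\Big\},\qquad \tilde C_l=\sqrt{d_l/r}\,\Delta_l(I+\Delta_l)^{-1}\to C_l.$$

Define $\tilde Hx=xA-\sum_lV_lx\tilde C_l$. This operator is self-adjoint, depends only on $S$, and equals $H+o_P(1)$.

From now on we work on $S$-measurable events, of probability tending to one, on which the $V_l$ and the inverse operators in use are bounded by constants. A quantity that is bounded on these events and is $o_P(1)$ has conditional moments given $S$ that are also $o_P(1)$.

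**LEMMA 4:** *There is a bounded $u\times u$ matrix $\delta=o_P(1)$ such that $\xi=\tilde H\Gamma+\Gamma\delta$ has the following property. For $y\in\mathbb R^{r\times u}$, let $\partial_y$ denote differentiation in $\Gamma$ along $(I-\Gamma\Gamma^T)y$. For every smooth $g$,*

$$E(\partial_yg\mid S)=rE(g\langle y,\xi\rangle\mid S),\qquad E(\langle y,\xi\rangle^2\mid S)\le c\|y\|_F^2/r.\tag{A.3}$$

*Proof.* Suppose first that $y$ has one nonzero column. Under the prior, given the other columns of $\Gamma$, the corresponding column is uniform on a sphere of dimension $r-u$. On this sphere, the vector field is the gradient of $\langle\Gamma,y\rangle$ and has divergence $-(r-u)\langle\Gamma,y\rangle$. Integration by parts gives the first identity with

$$\xi=(1-u/r)\Gamma-(I-\Gamma\Gamma^T)\sum_lV_l\Gamma\tilde C_l.$$

Linearity extends it to all $y$. This $\xi$ has the stated form with

$$\delta=\sum_l\Gamma^TV_l\Gamma\tilde C_l-\Psi(I)-(u/r)I,$$

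which is $o_P(1)$ by Lemma 2. For the inequality, take $g=\langle y,\xi\rangle$ and use $\|\partial_y\xi\|_F\le c\|y\|_F$. ∎

The next lemma bounds what the residuals can reveal about $\Gamma$.

**LEMMA 5:** *For all but finitely many $\epsilon>0$, the matrix $x=\epsilon(\tilde H+\epsilon)^{-1}\Gamma$ is bounded on the events above and satisfies $x^Tx\preceq M_\epsilon+o_P(1)$. Let $U$ have at most $m=o(r)$ orthonormal columns and be conditionally independent of $\Gamma$ given $S$. Then $U^T(\Gamma-x)=o_P(1)$. Consequently,*

$$\Gamma^TUU^T\Gamma\preceq M+o_P(1).$$

*Proof.* Take $N=I-M_\epsilon$. The fixed-point equation gives

$$N^{-1}+\Psi(N)=A+\epsilon I,\qquad \mathcal L(M_\epsilon)=\epsilon I,\qquad M_\epsilon-T(M_\epsilon)=M_\epsilon^2+\epsilon N^2.$$

By the last identity, $T(M_\epsilon)\preceq(1-c)M_\epsilon$. Since $M_\epsilon\succ0$, the positive map $T$ has spectral radius below one.

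The matrix $N^{-1}=(1+\epsilon)I+\Psi(M_\epsilon)$ increases strictly with $\epsilon$, and so does the self-adjoint operator $\mathcal L$. Thus $\mathcal L$ is singular for at most $u^2$ values of $\epsilon$. For all other values, Lemma 3 shows that $x$ is bounded, that $x=x_{M_\epsilon}+o_P(1)$, and that

$$x^Tx\to(\mathrm{Id}-T)^{-1}(M_\epsilon^2)\preceq(\mathrm{Id}-T)^{-1}(M_\epsilon^2+\epsilon N^2)=M_\epsilon.$$

Next,

$$\Gamma-x=(\tilde H+\epsilon)^{-1}\tilde H\Gamma=(\tilde H+\epsilon)^{-1}\xi+o_P(1).$$

Each entry of $U^T(\tilde H+\epsilon)^{-1}\xi$ equals $\langle y,\xi\rangle$ for a bounded $y$ determined by $(S,U)$. By (A.3), the squared Frobenius norm of this matrix is $O_P(m/r)$. Hence

$$\Gamma^TUU^T\Gamma=x^TUU^Tx+o_P(1)\preceq M_\epsilon+o_P(1).$$

Let $\epsilon\downarrow0$. ∎

### B: Proofs of the results in Section 3

Throughout, $\Gamma'$ is a second draw from the posterior, conditionally independent of $\Gamma$ given $S$. Thus $(\Gamma',S)$ has the same law as $(\Gamma,S)$.

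**Proof of Proposition 1.**

*Step 1: the resolvent test.* Since $\rho<1$, Lemma 3 applies with $N=I$ and $\epsilon=0$. Up to $o_P(1)$, the operators $H^{-1}$ and $H_I^{-1}$ differ by a bounded operator of rank at most $u^2$. Therefore

$$\langle\Gamma B,H^{-1}(\Gamma B)\rangle\to2\kappa^2,\qquad r^{-1}\operatorname{tr}\{(\mathcal BH^{-1})^2\}\to2\kappa^2.\tag{B.1}$$

Given $(\Gamma,S)$, the matrix $\hat Z$ is normal with covariance $I+o_P(1)$. The statistic $t$ is a quadratic form in $\hat Z$ whose matrix has bounded operator norm and squared Frobenius norm $\{2\kappa^2+o_P(1)\}r$. By Lyapunov's theorem, its conditional null law is asymptotically normal with standard deviation $2\kappa\sqrt r$.

The signal adds $\{2\kappa^2+o_P(1)\}\sqrt r$ to $t$, together with a cross term of order $O_P(r^{1/4})$. The standardized statistic $t^*$ thus has conditional limits $N(0,1)$ under the null and $N(\kappa,1)$ under the alternative. Since $J\to\infty$, the standardized cutoff in (5) tends to $z_\alpha$. The power tends to $\Phi(\kappa-z_\alpha)$.

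The same limits hold in experiment (A.1), where the standardization depends only on $S$. We work in that experiment for the remaining steps.

*Step 2: an exponential moment bound.* Put $Q=\Gamma^T\Gamma'$. We claim that, for every fixed $c$,

$$g_c(S):=E\{\exp(c\sqrt r\|Q\|_F)\mid S\}=O_P(1).\tag{B.2}$$

Let $\ell$ be the likelihood ratio of the marginal law of $S$ to its law when every $\Sigma_l=I$. A Gaussian integral gives

$$E(\ell g_c)=\bar E\Big[e^{c\sqrt r\|Q\|_F}\prod_l\det(I-\Delta_lQ\Delta_lQ^T)^{-d_l/2}\Big],$$

where $\bar E$ takes $\Gamma$ and $\Gamma'$ independent and uniform. Since $d_l\|\Delta_l\|^4=o(r)$, the logarithm of the product is

$$\tfrac r2\{\langle Q,\Psi(Q)\rangle+o(1)\|Q\|_F^2\}\le\tfrac r2\{\rho+o(1)\}\|Q\|_F^2,$$

uniformly in $Q$.

Under $\bar E$, the matrix $Q$ has density $c_r\det(I-Q^TQ)^{(r-2u-1)/2}$ on $\{\|Q\|<1\}$, where $c_r=O(r^{u^2/2})$ (Eaton, 1989, Chapter 7). This density is at most $c_r\exp\{-(r-2u-1)\|Q\|_F^2/2\}$. Because $\rho<1$, rescaling $Q$ by $\sqrt r$ gives $E(\ell g_c)=O(1)$. Since $P(\ell\le\tau)\le\tau$ for all $\tau>0$, (B.2) follows.

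*Step 3: the conditional second moment.* Let $\Lambda$ be the likelihood ratio of the alternative mixture to the null mixture, and write $E_0$ for null expectation. Put

$$w=\Gamma'B,\qquad \zeta=\sqrt r\langle\Gamma,w\rangle,\qquad \psi(s)=E(e^{s\zeta}\mid S).$$

The law of $S$ is the same under both hypotheses, and a Gaussian integral gives $E_0(\Lambda^2\mid S)=\psi(1)$.

Apply (A.3) conditionally on $\Gamma'$, with $g=e^{s\zeta}$ and $y=\tilde H^{-1}w$. Since $\langle y,\xi\rangle=\langle w,\Gamma\rangle+\langle\Gamma^Ty,\delta\rangle$, we obtain

$$\psi'(s)=sE\big[e^{s\zeta}\{\langle y,w\rangle-\langle\Gamma^Ty,\Gamma^Tw\rangle\}\mid S\big]-E\big[e^{s\zeta}\sqrt r\langle\Gamma^Ty,\delta\rangle\mid S\big].\tag{B.3}$$

Each entry of $\Gamma^Ty$ has the form $\langle\Gamma,\mathcal A\Gamma'\rangle$, where $\mathcal A$ is a bounded operator determined by $S$. Let $\mathcal M$ be the posterior second-moment matrix of $\operatorname{vec}\Gamma$. By (B.2),

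$$E(\langle\Gamma,\mathcal A\Gamma'\rangle^2\mid S)=\operatorname{tr}(\mathcal A\mathcal M\mathcal A^T\mathcal M)\le\|\mathcal A\|^2\|\mathcal M\|_F^2=\|\mathcal A\|^2E(\langle\Gamma,\Gamma'\rangle^2\mid S)=O_P(1/r).$$

Both $\delta$ and $\langle y,w\rangle-2\kappa^2$ are bounded and $o_P(1)$, the latter by (B.1). Hölder's inequality and (B.2) therefore reduce (B.3) to

$$\psi'(s)=2\kappa^2s\,\psi(s)+o_P(1),$$

uniformly on $[0,1]$. Since $\psi(0)=1$, we conclude that $E_0(\Lambda^2\mid S)\to e^{\kappa^2}$.

*Step 4: the power bound.* We match this second moment with the test of Step 1, a device also used by Moitra and Wein (2025). Let $\nu\sim N(0,1)$ and $\Lambda_\infty=e^{\kappa\nu-\kappa^2/2}$. For bounded continuous $f$,

$$E_0[\{\Lambda-f(t^*)\}^2\mid S]\to e^{\kappa^2}-2Ef(\nu+\kappa)+Ef(\nu)^2=E\{\Lambda_\infty-f(\nu)\}^2.$$

The right side can be made arbitrarily small. Hence $\Lambda$ converges in distribution to $\Lambda_\infty$ under the null.

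Put $\tau=\exp(\kappa z_\alpha-\kappa^2/2)$. Any test $\phi$ of level $\alpha+o(1)$ has average power

$$E_0(\phi\Lambda)\le\tau E_0\phi+1-E_0\min(\Lambda,\tau)\le\tau\alpha+E(\Lambda_\infty-\tau)_++o(1)=\Phi(\kappa-z_\alpha)+o(1).$$

Minimum power cannot exceed average power. ∎

The attainment part of Proposition 2 uses $\hat U$, so we prove Proposition 3 next.

**Proof of Proposition 3.** Put $Q=\Gamma^TU$, with $U$ from Section 2.3. We first show that $QQ^T\to M$. Lemma 5 gives $QQ^T\preceq M+o_P(1)$, so we need only the reverse inequality when $M\ne0$.

Take $N=(I-M)P+\tau(I-P)$ with $\tau>0$ small. Then

$$T(M+I-P)=M-M^2+\tau^2\Psi(I-P)\preceq(1-c)(M+I-P),$$

so Lemma 3(a) applies.

Both $H$ and $H_N$ preserve $\mathcal X=\{x:x=xP\}$, and $P\{N^{-1}+\Psi(N)\}=PA$. By (A.2), the restriction of $H$ to $\mathcal X$ equals $x\mapsto H_Nx-\Gamma\Psi(\Gamma^Tx)$ up to $o_P(1)$. The subtracted operator has rank at most $u^2$. With probability tending to one, the $(u^2+1)$th smallest eigenvalue of this restriction therefore exceeds a positive constant. Since $M-T(M)=M^2$ and $MN^{-1}=\Psi(M)$, the matrix $x_M\in\mathcal X$ satisfies

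$$\Gamma^Tx_M\to M,\qquad x_M^Tx_M\to M,\qquad Hx_M=o_P(1).$$

In an orthonormal basis of the range of $P$, the restricted operator is $H(D)$, where $D$ is the restriction of $C$. The procedure tries tuples $D_n\to D$, for which $H(D_n)-H(D)=o_P(1)$. All discarded eigenvalues of $H(D_n)$ thus exceed a positive constant, while $H(D_n)x_M=o_P(1)$. It follows that $(I-UU^T)x_M=o_P(1)$. Expanding $(\Gamma-x_M)^TUU^T(\Gamma-x_M)\succeq0$ now gives

$$QQ^T\succeq\Gamma^Tx_M+x_M^T\Gamma-x_M^Tx_M+o_P(1)=M+o_P(1).$$

The second block is independent of the first. Each entry of $\hat A_l$ has conditional standard deviation $O(r^{-1/4})$, and there are $O(\log^2r)$ entries. Hence

$$\hat A_l=Q^TC_lQ+o_P(1),\qquad \sum_l\hat A_l^2=Q^T\Psi(M)Q+o_P(1).\tag{B.4}$$

The $(u+1)$th largest eigenvalue of $\sum_l\hat A_l^2$, if there is one, is therefore $o_P(1)$. Since $\Psi(M)\succeq cP$ and $(I-P)Q=o_P(1)$, we also have $cQ^TQ\preceq\sum_l\hat A_l^2+o_P(1)$. So $Q$ is $o_P(1)$ on the orthogonal complement of the $u$ leading eigenvectors, and

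$$\Gamma^T\hat U\hat U^T\Gamma\to M.\tag{B.5}$$

Given $\Gamma$ and the first two blocks, $\hat U^T\hat Z$ is normal with mean $\hat U^T\Gamma\Xi+o_P(1)$ and covariance $I+o_P(1)$. By (B.5), its squared norm has the stated noncentral chi-squared limit. The cutoff in (5) tends to $\chi^2_{uk,\alpha}$. Uniformity over $\Theta_n(C,\Xi)$ follows from the reduction in Appendix A. ∎

**Proof of Proposition 2.**

*The power bound.* Work in (A.1). Fix $\epsilon$ and $x$ as in Lemma 5, and define $x'$ from $\Gamma'$ in the same way. Consider the conditional laws of $\Gamma\Xi+E$ and $x\Xi+E$ given $S$. Let $\Lambda_1$ and $\Lambda_2$ be their densities relative to the law of $E$. Then

$$E_0\{(\Lambda_1-\Lambda_2)^2\mid S\}=E\big\{e^{\langle\Gamma\Xi,\Gamma'\Xi\rangle}-2e^{\langle x\Xi,\Gamma'\Xi\rangle}+e^{\langle x\Xi,x'\Xi\rangle}\mid S\big\}.$$

Lemma 5 with $U=\Gamma'$ gives $\Gamma'^T(\Gamma-x)=o_P(1)$. Exchanging the two draws, and letting $U$ span the columns of $x$, gives $x^T(\Gamma'-x')=o_P(1)$. The exponents are bounded, so the display is $o_P(1)$ uniformly on $\mathcal H$. We may thus replace $Z$ by $x\Xi+E$ at a total variation cost of $o(1)$.

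We now simulate this experiment from $\mathsf Y=M_\epsilon^{1/2}\Xi+\mathsf E$. Draw $(\Gamma,S)$ and a standard normal matrix $E'$, independently of each other and of $\mathsf Y$. Set

$$F=\frac{xM_\epsilon^{-1/2}}{\max(1,\|xM_\epsilon^{-1/2}\|)},\qquad \tilde Z=F\mathsf Y+(I-FF^T)^{1/2}E'.$$

The denominator tends to one by Lemma 5. Given $(\Gamma,S)$, the matrix $\tilde Z$ is therefore normal with identity covariance and mean $x\Xi+o_P(1)$.

Every test in (A.1) thus yields a randomized test based on $\mathsf Y$ with the same size and the same average power, up to $o(1)$ uniformly on $\mathcal H$. Multiplying that test by a factor $1-o(1)$ restores level $\alpha$. Hence

$$\limsup\pi_n(C,\mathcal H)\le\pi(M_\epsilon,\mathcal H).$$

As $\epsilon\downarrow0$, the law of $\mathsf Y$ converges to that in (7) in total variation, uniformly on the compact set $\mathcal H$. The right side therefore tends to $\pi(M,\mathcal H)$.

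*Attainment.* The case $M=0$ is trivial, so let $M\ne0$, which forces $L\ge2$. By (B.5) and the polar decomposition,

$$\Gamma^T\hat U=M^{1/2}O_1+o_P(1)$$

for a random orthogonal matrix $O_1$. Put $B_l=M^{1/2}C_lM^{1/2}$, and recompute $\hat A_l$ with $\hat U$ in place of $U$. By (B.4), $\hat A_l=O_1^TB_lO_1+o_P(1)$.

Choose an orthogonal $\hat O$ that minimizes $\sum_l\|\hat O\hat A_l\hat O^T-B_l\|_F$. The minimum is $o_P(1)$. By compactness, $\hat OO_1^T$ is within $o_P(1)$ of an orthogonal matrix $O_2$ that commutes with every $B_l$. Then $O_2$ commutes with

$$\sum_lB_l^2=M^{1/2}\Psi(M)M^{1/2}=M^2(I-M)^{-1}.$$

Since $m\mapsto m^2/(1-m)$ is injective on $[0,1)$, the matrix $O_2$ commutes with $M$. It therefore commutes with $P$ and with every $C_lP$. Thus $O=O_2P+I-P$ belongs to $\mathcal G$.

With an independent standard normal matrix $\mathsf E$, put

$$\hat{\mathsf Y}=P\hat O\hat U^T\hat Z+(I-P)\mathsf E.$$

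Given $\Gamma$ and the first two blocks, this matrix is normal with mean $M^{1/2}O\Xi+o_P(1)$ and covariance $I+o_P(1)$, uniformly on $\mathcal H\cup\{0\}$. Let $\phi^*$ be a maximin test of size $\alpha$ in (7). Since $O\mathcal H=\mathcal H$, the test $\phi^*(\hat{\mathsf Y})$ has size $\alpha+o(1)$ and minimum power at least $\pi(M,\mathcal H)-o(1)$.

For a finite-sample level guarantee, apply (5) to

$$t=1\{\upsilon\le\phi^*(\hat{\mathsf Y})\}+\upsilon',$$

drawing $\mathsf E$ and the independent uniform variables $\upsilon,\upsilon'$ afresh for each copy. The cutoff tends to one, and $t$ has a density bounded by one. The limiting power is therefore unchanged. ∎

**Proof of Corollary 4.** The ellipsoid is compact, and it is $\mathcal G$-invariant because $M$ commutes with $\mathcal G$. In (7), it corresponds to a sphere of normal means. The chi-squared test is maximin against such a sphere (Lehmann and Romano, 2005, Chapter 8). Propositions 2 and 3 give the first claim. For the second, Lemma 1 shows that when $\rho>1$, the range of $M$ is a nonzero subspace invariant under every $C_l$. ∎
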